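# Boltzmann Allocation and the Mean–Variance Frontier of Bandit Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Jun (2022) observed that making Maillard sampling more aggressive can lower its expected regret while raising the variance, and asked for the fundamental tradeoff between the two. We answer this question in the minimax sense. With $K$ arms and a known horizon $T\ge K^2$, the smallest worst-case expected regret compatible with worst-case regret variance $V$ is
$$\sqrt{2KT\ln(KT/V)}\pm O(\sqrt{KT})$$
for every $V$ between $T\,\mathrm{polylog}(K)$ and $KT$. Thus minimax optimal algorithms have variance at least of order $KT$, and the variance can reach the level of the reward noise, up to logarithms, precisely when the regret reaches $(1+o(1))\sqrt{2KT\ln K}$. The frontier is attained by an asymptotically optimal algorithm whose pull counts track a Boltzmann distribution. UCB does not attain it: its variance is $\Omega(K^{1/3}T)$ over essentially its whole tuning range. Finally, for fixed $K$, the least variance at expected regret $r\sqrt{KT}$ is $\Theta(T/\ln^2 r)$.

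## 1 INTRODUCTION

In the $K$-armed bandit problem (Lattimore and Szepesvári, 2020), a learner selects an arm $I_t\in[K]$ in each of $T$ rounds and observes an independent reward from that arm. Arm $a$ has an unknown mean $\mu_a$, and the noise is 1-sub-Gaussian. Performance is measured by the (pseudo-)regret
$$\mathsf{Reg}_T=\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{I_t}\Big).$$
Most guarantees concern $\mathbb E\,\mathsf{Reg}_T$. A deployment, however, produces one draw of $\mathsf{Reg}_T$, so its spread matters as well.

Bian and Jun (2022) met this issue in their study of Maillard sampling, a corrected form of Boltzmann exploration. Their algorithm MS$^+$ has expected regret $O(\sqrt{KT\ln K})$ and a "booster" parameter that favors the empirical leader. In their experiments, a larger booster at first reduced the mean regret but increased its variance. They closed by asking what tradeoff between these quantities is unavoidable.

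Known worst-case tail bounds show that the regret rarely exceeds a quantity of order at least $\sqrt{KT}$. They therefore cannot certify a variance below $KT$. For comparison, an oracle that always plays the best arm has total reward variance at most $T$. Can a learner be nearly as predictable as the oracle, and at what price?

We make three contributions. First, we determine the frontier, including its leading constant (Section 4). At expected regret $\rho\sqrt{2KT\ln K}$, the least worst-case variance is
$$T\cdot K^{(1-\rho^2)_++o(1)}.$$
The factor $\sqrt{\ln K}$, usually regarded as a defect of a regret bound, is thus the price of removing the factor $K$ from the variance.

Second, we attain the frontier with a simple algorithm, Boltzmann-tracking UCB (BT-UCB; Section 5). At $\rho=1$, its regret on every instance fluctuates on a scale about $\sqrt K$ times smaller than its worst-case mean. We also prove that UCB alone falls short by a polynomial factor in $K$.

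Third, we show that further sacrifice of expected regret buys only a logarithmic reduction in variance, and we find its exact order for fixed $K$ (Section 6).

| Algorithm | Worst-case mean | Worst-case variance |
|---|---|---|
| Any | $O(\sqrt{KT})$ | $\Omega(KT)$ |
| Any | $\le\rho\sqrt{2KT\ln K}$ | $\ge TK^{(1-\rho^2)_+-o(1)}$ |
| UCB (Theorem 6) | unrestricted | $\Omega(K^{1/3}T)$ |
| BT-UCB | $O(\sqrt{KT})$ | $O(KT)$ |
| BT-UCB | $\le\rho\sqrt{2KT\ln K}$ | $\le TK^{(1-\rho^2)_++o(1)}$ |
| BT-UCB | $\le\sqrt{2KT\ln K}+O(\sqrt{KT})$ | $O(T\ln^6K)$ |

*Table 1: Our results for large $K$ and $T\ge K^2$. The BT-UCB rows correspond to different values of one tuning parameter.*

## 2 PRELIMINARIES

**Notations.** Let $K\ge2$. In upper bounds, arm 1 denotes a best arm. Let $\Delta_a=\max_b\mu_b-\mu_a$. The pull count and empirical mean of arm $a$ after round $t$ are $N_{t,a}$ and $\hat\mu_{t,a}$. With $N_a=N_{T,a}$, we have $\mathsf{Reg}_T=\sum_a\Delta_aN_a$. Define
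$$m=T/K,\qquad s=1/\sqrt m,\qquad \ell=\ln(eK),$$
so that $sT=K\sqrt m=\sqrt{KT}$. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The $n$-th reward of arm $a$ is $\mu_a+X_{a,n}$. The noises are independent, identically distributed within each arm, and satisfy $\mathbb Ee^{\lambda X_{a,n}}\le e^{\lambda^2/2}$ for all $\lambda$. Let $S_{a,n}=\sum_{k\le n}X_{a,k}$.

**The frontier.** Algorithms may randomize and may know $T$. For an algorithm $\pi$, let
$$\mathcal R(\pi)=\sup\mathbb E\,\mathsf{Reg}_T,\qquad \mathcal V(\pi)=\sup\operatorname{Var}(\mathsf{Reg}_T),$$
with suprema over all instances having 1-sub-Gaussian noise and means in $[0,1]$. The frontier is described by
$$R^*(V)=\inf\{\mathcal R(\pi):\mathcal V(\pi)\le V\},\qquad V^*(R)=\inf\{\mathcal V(\pi):\mathcal R(\pi)\le R\}.$$
Our lower bounds use only Gaussian instances of unit variance.

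**Regret optimality.** An algorithm is *minimax optimal* if $\mathcal R(\pi)=O(\sqrt{KT})$. Following Bian and Jun (2022), it is *asymptotically optimal* if, on every fixed instance,
$$\limsup_{T\to\infty}\frac{\mathbb E\,\mathsf{Reg}_T}{\ln T}\le\sum_{a:\Delta_a>0}\frac2{\Delta_a}.$$
This matches the lower bound of Lai and Robbins (1985) for Gaussian rewards.

## 3 RELATED WORK

Maillard sampling (Maillard, 2011; Bian and Jun, 2022) belongs to the minimum empirical divergence family of Honda and Takemura (2011). Later analyses cover many reward models (Baudry et al., 2023; Qin et al., 2023, 2025), but concern expected regret. Cesa-Bianchi et al. (2017) explain why plain Boltzmann exploration is suboptimal in expectation.

The upper tail of the regret was studied by Audibert et al. (2009). Fan and Glynn (2021) showed that asymptotically optimal algorithms have heavy regret tails on fixed instances. Simchi-Levi et al. (2023) characterized the tradeoff between expectation and tail decay as a function of $T$. These results do not give worst-case concentration around the mean on a scale below $\sqrt{KT}$. Our Theorem 3(i) uses the change of measure familiar from such work and from high-probability lower bounds (Gerchinovitz and Lattimore, 2016), arranged to preserve the constant in the exponent.

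Closest to our question, Chen and Lu (2026) and Wang et al. (2026) trade expected regret against the largest standard deviation of a pull count. Our Lemma 4 is a Cramér–Rao form of Chen and Lu's observation that a pull count must fluctuate when its mean is sensitive to the gap. Regret variance behaves differently from their criterion. Exchanging pulls between similar arms costs little, and fluctuations in different arms can cancel. Obtaining this cancellation on every instance is the main task of our upper bound.

Describing an index policy through a common index level is classical (Weber, 1992), and related deterministic approximations of UCB appear in Kalvit and Zeevi (2021) and Han et al. (2024). Our confidence width borrows the logarithmic term of MOSS (Audibert and Bubeck, 2009), with a correction similar to that of Ménard and Garivier (2017). The full bonus resembles the gradient of the hybrid regularizer that Zimmert and Seldin (2020) use for delayed feedback.

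Finally, mean–variance bandits (Sani et al., 2012) rank arms by a risk-adjusted reward. We keep the usual definition of regret.

## 4 THE FRONTIER

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $T\ge K^2$ and $C\ell^6T\le V\le KT$,*
$$\Big|R^*(V)-\sqrt{2KT\ln(KT/V)}\Big|\le C\sqrt{KT}.$$

The total reward equals $T\max_a\mu_a-\mathsf{Reg}_T$ plus a martingale of variance at most $T$. Its standard deviation therefore differs from that of $\mathsf{Reg}_T$ by at most $\sqrt T$. Changing $V$ by a constant factor changes the formula by $O(\sqrt{KT})$, so Theorem 1 also holds when $V$ bounds the variance of the total reward.

**Corollary 2.** *Fix $\rho>0$. As $K\to\infty$, uniformly in $T\ge K^2$,*
$$V^*\big(\rho\sqrt{2KT\ln K}\big)=T\cdot K^{(1-\rho^2)_++o(1)}.$$

Both statements are derived in Section 5. The lower bounds come from the next theorem.

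**Theorem 3.** *Let $r\ge1$ and suppose that $\mathcal R(\pi)\le r\sqrt{KT}\le T/8$.*

*(i) If $K\ge4(r+1)^3$, then $\mathcal V(\pi)\ge\frac1{16}KT\,e^{-(r+1)^2/2}$.*

*(ii) For every $K\ge2$, $\mathcal V(\pi)\ge T/(12\ln^2(32r))$.*

Part (i) reflects a real risk of loss: its proof uses only outcomes in which the regret exceeds its mean. Together, the two parts give variance $\Omega(KT)$ whenever $r=O(1)$.

### 4.1 Proof of Theorem 3

When all arms are $\mathcal N(0,1)$, some arm $a$ has $\mathbb EN_a\le m$. Let $\mathbb P_\Delta$ be the law of the interaction when this arm is changed to $\mathcal N(\Delta,1)$, and put $n(\Delta)=\mathbb E_\Delta N_a$. Under $\mathbb P_\Delta$, the regret is $\Delta(T-N_a)$. All values of $\Delta$ used below are at most $8rs\le1$.

For (i), take $\Delta=(r+1)s$ and $B=\{N_a\le T/(2(r+1))\}$. Markov's inequality gives
$$\mathbb P_0(B^c)\le q:=\frac{2(r+1)}K\le\frac1{2(r+1)^2}\le\frac18.$$
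By data processing and the chain rule for relative entropy,
$$(1-q)\ln\frac1{\mathbb P_\Delta(B)}-\ln2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)=\frac{n(0)\Delta^2}2\le\frac{(r+1)^2}2.$$
Using $1/(1-q)\le1+2q$ and $\frac12+\frac54\ln2<\ln4$, we obtain $\mathbb P_\Delta(B)\ge\frac14e^{-(r+1)^2/2}$. On $B$ the regret is at least $(r+\frac12)\sqrt{KT}$, which exceeds its mean by at least $\frac12\sqrt{KT}$. This proves (i).

For (ii) we use a lemma that holds for any choice of the distinguished arm.

**Lemma 4.** *For $0<\Delta'<\Delta''\le1$,*
$$\sqrt{n(\Delta'')}-\sqrt{n(\Delta')}\le\tfrac12\sqrt{\mathcal V(\pi)}\,\ln(\Delta''/\Delta').$$

*Proof.* Let $G$ be the total reward collected from arm $a$. Then $d\mathbb P_\Delta/d\mathbb P_0=\exp(\Delta G-\Delta^2N_a/2)$. Since $N_a\le T$ and $G$ has all exponential moments, we may differentiate under the expectation. The score $G-\Delta N_a$ has mean zero and variance $n(\Delta)$, so
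$$n'(\Delta)=\operatorname{Cov}_\Delta(N_a,G-\Delta N_a)\le\frac{\sqrt{\mathcal V(\pi)\,n(\Delta)}}{\Delta}.$$
The function $n$ is either identically zero or everywhere positive. In the latter case, divide by $2\sqrt{n(\Delta)}$ and integrate. ∎

By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_{s/4}$ have total variation distance at most $1/8$. Hence $n(s/4)\le m+T/8\le5T/8$. The regret bound gives $n(8rs)\ge7T/8$. Lemma 4 now yields (ii), since $4(\sqrt{7/8}-\sqrt{5/8})^2>1/12$. ∎

## 5 BOLTZMANN-TRACKING UCB

For a parameter $z\ge3$, define
$$\kappa(x)=2\ln_+(1/x)+4\ln(1+|\ln x|),\qquad h(n)=\sqrt{z^2+\kappa(n/m)},\qquad \eta=\ell\sqrt m.$$

> **Algorithm 1: Boltzmann-tracking UCB (BT-UCB)**
>
> **Input:** $K$, $T$, $z$.
>
> 1. Draw $u_1,\dots,u_K$ independently and uniformly from $[0,1]$. Pull each arm once.
> 2. For $t=K+1,\dots,T$, compute
> $$p_{t,a}\propto\exp\bigg(\eta\Big(\hat\mu_{t-1,a}+\frac{h(N_{t-1,a})+u_a}{\sqrt{N_{t-1,a}}}\Big)\bigg)$$
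> and pull $I_t\in\arg\max_a\,p_{t,a}/N_{t-1,a}$.

The algorithm forms a Boltzmann distribution over optimistic estimates and pulls the arm whose count lags furthest behind its share.

**Theorem 5.** *There are absolute constants $z_0,C$ such that, for $z\ge z_0$ and $T\ge\max(K^2,8K)$, BT-UCB satisfies*
$$\mathcal R\le(z+C)\sqrt{KT},\qquad \mathcal V\le Cz^8e^{-z^2/2}KT+Cz^6(z^2+\ell)\ell^2T.$$
*For fixed $K$ and $z$, it is also asymptotically optimal.*

In particular, asymptotic optimality is compatible with the whole frontier of Theorem 1.

*Proof of Theorem 1 and Corollary 2.* Let $y=\sqrt{2\ln(KT/V)}\le\sqrt{2\ln K}$. The hypothesis implies $K\ge C\ell^6$, so we may assume that $K$ exceeds any given absolute constant.

For the upper bound, take $z=y+C'$. Then $z^8e^{-z^2/2}\le z^8e^{-C'z/2}\,V/(KT)$. For a large absolute $C'$, the first variance term in Theorem 5 is at most $V/2$. The second is $O(\ell^6T)$, hence also at most $V/2$ when the constant in Theorem 1 is large enough.

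The lower bound is trivial if $y\le5$. Otherwise, Theorem 3(i) applies with $r=y-4$ and shows that $\mathcal R(\pi)\le r\sqrt{KT}$ forces
$$\mathcal V(\pi)\ge\tfrac1{16}e^{3y-9/2}V>V.$$

For the corollary, put $r=\rho\sqrt{2\ln K}$. Apply both parts of Theorem 3, and Theorem 5 with $z=r-C$. ∎

Here is the informal reason for the Boltzmann form. An index policy pushes all indices down to a common level, at which the pull counts sum to $T$. An error in this level affects all arms at once. To first order, the error is an average of the arms' estimation errors, each weighted by the sensitivity of its pull count to the level. Such an average has its smallest variance, $1/T$, when the weights are proportional to the pull counts. Counts should therefore depend exponentially on the level.

UCB does not have this property, and the resulting loss is polynomial. Let UCB$(z)$ pull each arm once and then maximize $\hat\mu_{t-1,a}+z/\sqrt{N_{t-1,a}}$.

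**Theorem 6.** *There are absolute constants $K_0,c>0$ such that, for $K\ge K_0$, $T\ge K^2$ and $4\sqrt{\ln\ln T}\le z\le c\sqrt m$, UCB$(z)$ has $\mathcal V\ge cK^{1/3}T$.*

This range includes the usual choice $z=\Theta(\sqrt{\ln T})$ and extends to bonuses for which the usual regret bound $O(z\sqrt{KT})$ is linear in $T$. The proof is in Appendix B.

### 5.1 Proof of Theorem 5

We first bound the regret from above, and then compare it with sums of independent random variables. Asymptotic optimality is verified in Appendix A.

**The index.** Let $\phi(n)=\ln(eT/n)/\eta$ for real $0<n\le T$. The algorithm never uses counts above $T$, so for the analysis we may set
$$\phi(n)=\frac T{\eta n}\quad(n\ge T),\qquad h(n)=h(5T)\quad(n\ge5T).$$
Then $\phi$ is a decreasing bijection of $(0,\infty)$. After initialization, BT-UCB pulls an arm maximizing $U_a(N_{t-1,a})$, where
$$U_a(n)=\mu_a+\frac{S_{a,n}+\beta_a(n)}n,\qquad \beta_a(n)=\sqrt n\,(h(n)+u_a)+n\phi(n),\qquad\beta_a(0)=0.$$

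The function $\beta_a$ is nondecreasing. Indeed, $n\phi(n)$ is nondecreasing, and so is $nh(n)^2$, because $\kappa(x)$ is 6-Lipschitz in $\ln x$ and $z^2\ge6$.

Since $\phi(m)=s$, we have $n\phi(n)\le\sqrt m+sn$. Also $\sqrt{x\kappa(x)}\le C(1+x)$ and $\sqrt n\le\sqrt m+sn$. Consequently, for all $n\ge0$ and every value of $u_a\in[0,1]$,
$$S_{a,n}+\beta_a(n)\le z\sqrt n+C_0(\sqrt m+sn)+M_a,\qquad M_a:=\sup_{k\ge0}(S_{a,k}-sk).\tag{1}$$
Ville's inequality for $\exp(2sS_{a,k}-2s^2k)$ gives $\mathbb P(M_a>x)\le e^{-2sx}$. Hence $\mathbb EM_a\le\sqrt m/2$ and $\mathbb EM_a^2\le m/2$.

Failures of optimism are measured by
$$Y_a=\max_{1\le n\le5T}\Big(-\frac{S_{a,n}}n-\frac{h(n)}{\sqrt n}\Big)_+.$$

**Lemma 7.** *For an absolute $C_1\ge1$, we have $\mathbb P(Y_a>0)\le\delta:=C_1z^2e^{-z^2/2}$ and $\mathbb EY_a^2\le C_1s^2e^{-z^2/2}$.*

This follows by peeling (Appendix A). Choose $z_0\ge3$ so that $\delta\le1/2$ for $z\ge z_0$.

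**The mean.** The index of arm 1 never falls below $\mu_1-Y_1$ during the run. Considering the last pull of arm $a$ gives
$$\Delta_a(N_a-1)\le(N_a-1)Y_1+S_{a,N_a-1}+\beta_a(N_a-1),$$
which also holds if $N_a=1$. Sum over $a$, and use (1) and $\sum_a\sqrt{N_a}\le\sqrt{KT}$. With $Q=\mathsf{Reg}_T-\sum_a\Delta_a$, we get
$$0\le Q\le R_0+W,\qquad \mathbb EW^2\le Ce^{-z^2/2}KT+T,\tag{2}$$
where
$$R_0=(z+2C_0+1)\sqrt{KT},\qquad W=TY_1+\Big|\sum_a(M_a-\mathbb EM_a)\Big|.$$
Since $\sum_a\Delta_a\le K\le\sqrt{KT}$, this proves the bound on $\mathcal R$.

**Exit times.** For a deterministic level $\theta>\mu_1$, let
$$\tau_a(\theta)=\min\{n\ge1:U_a(n)\le\theta\}.$$
These stopping times are independent across arms and nonincreasing in $\theta$. They have all moments because $\beta_a(n)=O(\sqrt n)$. Define
$$A(\theta)=\sum_a\tau_a(\theta),\qquad F(\theta)=\sum_a\Delta_a\tau_a(\theta),\qquad \alpha=\mathbb EA,\qquad f=\mathbb EF.$$
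If arm $a$ receives pull number $\tau_a(\theta)+1$, then every index is at most $\theta$ at that moment. Thus
$$N_a>\tau_a(\theta)\text{ for some }a\quad\Longrightarrow\quad N_b\ge\tau_b(\theta)\text{ for all }b.\tag{3}$$
Since $\sum_aN_a=T$, it follows that
$$A(\theta)\le T\ \Rightarrow\ \mathsf{Reg}_T\ge F(\theta),\qquad A(\theta)\ge T\ \Rightarrow\ \mathsf{Reg}_T\le F(\theta).\tag{4}$$

The next lemma is where the Boltzmann term is needed.

**Lemma 8.** *For an absolute $C_2\ge1$, whenever $\alpha(\theta)\le2T$,*
$$\sum_a\operatorname{Var}\tau_a(\theta)\le D^2:=C_2\big((z^2+\ell)\ell^2mT+\delta T^2\big).$$

*Proof.* Let $\nu_a=\phi^{-1}(\theta-\mu_a)$. If $Y_a=0$, then $U_a(n)\ge\mu_a+\phi(n)$ for all $n\le5T$, so $\tau_a\ge\min(\nu_a,5T)$. In particular, for every $\theta>\mu_1$,
$$\mathbb E\tau_a\ge\tfrac12\min(\nu_a,5T).\tag{5}$$
The hypothesis therefore gives $\sum_a\nu_a\le4T$, and then $\mathbb E(\nu_a-\tau_a)_+^2\le\delta\nu_a^2$.

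For deviations in the other direction, drop the subscript and let $n=\tau-1$. Since $\nu\le4T$, for $k\ge\nu$ we have
$$-\phi'(k)=\frac1\eta\min\Big(\frac1k,\frac T{k^2}\Big)\ge\frac\nu{4\eta k^2}.$$
If $n>\nu$, then $U(n)>\theta$ implies
$$\frac{n-\nu}{4\eta}\le n(\phi(\nu)-\phi(n))\le S_n+\sqrt n\,(h(n)+1).$$
We have $n(h(n)+1)^2\le C((z^2+\ell)n+m)$, because $x\kappa(x)\le C$ on $(0,1]$ and $\kappa\le C\ell$ on $[1,5K]$. Doob's inequality and Wald's identity give $\mathbb E\max_{k\le\tau}S_k^2\le4\mathbb E\tau$. Therefore
$$\operatorname{Var}\tau\le\mathbb E(\tau-\nu)^2\le\delta\nu^2+2+C\eta^2\big((z^2+\ell)\mathbb E\tau+m\big).$$
Summing over the arms proves the lemma. ∎

**Changing the level.** We next control the dependence of the exit times on $\theta$. This is needed to handle arms with large gaps.

**Lemma 9.** *Fix an arm $a$, a level $\theta>\mu_1$ and $x\ge0$. Write $g=\theta-\mu_a$, $\tau=\tau_a(\theta)$ and $\tau'=\tau_a(\theta+x)$.*

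*(a) $x\,\mathbb E(\tau'-1)\le g\,\mathbb E(\tau-\tau')+g+2\sqrt{\ln(2\mathbb E\tau')}$.*

*(b) $\mathbb E\tau_a(\theta)$ is continuous in $\theta$.*

*(c) For an absolute $C_3\ge1$, if $g\ge\Lambda:=C_3zs$, then*
$$\mathbb E(\tau-1)\le m/8,\qquad g^2\operatorname{Var}\tau\le Cz^2m,\qquad g\,\mathbb E(\tau-\tau')\le Czxm.$$

*Proof.* Drop the subscript $a$. By definition of the exit times,
$$S_\tau+\beta(\tau)\le g\tau,\qquad S_{\tau'-1}+\beta(\tau'-1)\ge(g+x)(\tau'-1).$$
Wald's identity gives $\mathbb ES_\tau=\mathbb ES_{\tau'}=0$. Since $\beta(\tau)\ge\beta(\tau'-1)$,
$$g\,\mathbb E\tau\ge(g+x)\mathbb E(\tau'-1)-\mathbb E|X_{\tau'}|.$$
Sub-Gaussianity implies $\mathbb Ee^{X_1^2/4}\le\sqrt2$. Hence $\mathbb Ee^{X_{\tau'}^2/4}\le\mathbb E\sum_{k\le\tau'}e^{X_k^2/4}\le2\mathbb E\tau'$, and Jensen's inequality proves (a).

Let $\bar\tau\ge\tau$ be the exit time at level $\theta$ with $u$ replaced by 1. Put
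$$q_n=\max_{1\le k\le n}\big\{\sqrt k\,(g-S_k/k-\phi(k))-h(k)\big\},$$
which is independent of $u$. Then $\{\tau>n\}=\{u>q_n\}$ and $\{\bar\tau>n\}=\{q_n<1\}$, while $u>q_n+x\sqrt n$ implies $\tau'>n$. As $u$ is uniform,
$$\mathbb P(\tau'\le n<\tau)\le x\sqrt n\,\mathbb P(\bar\tau>n).$$
Summing over $n\ge1$ gives
$$\mathbb E(\tau-\tau')\le x\,\mathbb E(\bar\tau-1)^{3/2}.\tag{6}$$
Since $\bar\tau$ is nonincreasing in $\theta$, the expected exit time is locally Lipschitz. This proves (b).

For (c), apply (1) at $n=\bar\tau-1$ to obtain
$$gn\le(z+C_0)(\sqrt m+sn)+M.$$
If $g\ge2(z+C_0)s$, this gives $\|\bar\tau-1\|_2\le Cz\sqrt m/g$. For large $C_3$, the right side is at most $m/8$ whenever $g\ge\Lambda$. The first two claims follow. The third follows from (6) and $g\|\bar\tau-1\|_2^{3/2}\le Cz\sqrt m\cdot\sqrt m$. ∎

**Lemma 10.** *If $\mu_1<\theta\le\theta'$ and $T/2\le\alpha(\theta')\le\alpha(\theta)\le2T$, then*
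$$\operatorname{Var}F(\theta)\le Cz^2s^2D^2,\qquad f(\theta)-f(\theta')\le Cz^2s\big(\alpha(\theta)-\alpha(\theta')+D\big).$$

*Proof.* Call arm $a$ *near* if $\theta-\mu_a<\Lambda$, and *far* otherwise. Note that $\Delta_a<\theta-\mu_a$, $D\ge K$ and $sD\ge\sqrt{\ell T}$. Lemma 8 for the near arms and Lemma 9(c) for the far arms give
$$\operatorname{Var}F(\theta)\le\Lambda^2D^2+Cz^2T\le Cz^2s^2D^2.$$

Put $x=\theta'-\theta$ and $d=\alpha(\theta)-\alpha(\theta')$. By Lemma 9(c),
$$\sum_{a\text{ near}}\mathbb E(\tau_a(\theta')-1)\ge T/2-K-T/8\ge T/4.$$
Summing Lemma 9(a) over the near arms yields
$$xT/4\le\Lambda d+\Lambda K+CK\sqrt{\ln T}\le C\Lambda(d+D).$$
Here we used $K^2\ln T\le2T\ln K$, which follows from $T\ge K^2$.

The near arms contribute at most $\Lambda d$ to $f(\theta)-f(\theta')$. By Lemma 9(c), the far arms contribute at most $CzxT$. Substituting the bound on $xT$ finishes the proof. ∎

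**The variance.** By (5), $\alpha(\theta)\ge5T/2$ when $\theta$ is close enough to $\mu_1$. By Lemma 9(c), $\alpha(\mu_1+\Lambda)\le T/4$. Since $\alpha$ is continuous, it takes every value in $[T/2,2T]$.

Choose $\theta_0$ with $\alpha(\theta_0)=T$, and write $f_0=f(\theta_0)$. For $D\le y\le T/2$, choose $\theta_-<\theta_0<\theta_+$ with
$$\alpha(\theta_-)=T+y,\qquad\alpha(\theta_+)=T-y.$$
By Chebyshev's inequality and Lemmas 8 and 10, with probability at least $1-CD^2/y^2$,
$$A(\theta_+)\le T\le A(\theta_-),\qquad |F(\theta_\pm)-f(\theta_\pm)|\le zsy.$$
On this event, (4) places $\mathsf{Reg}_T$ between $F(\theta_+)$ and $F(\theta_-)$. Lemma 10 then gives
$$\mathbb P\big(|\mathsf{Reg}_T-f_0|>\lambda y\big)\le CD^2/y^2,\qquad\lambda=C_4z^2s.$$
Enlarge the absolute constant $C_4$ so that $\lambda T/2\ge R_0$. Integrating the tail, with the trivial bound for $y<D$, yields
$$\mathbb E\min(|\mathsf{Reg}_T-f_0|,R_0)^2\le\lambda^2D^2\big(1+C\ln_+(T/D)\big)\le Cz^6s^2D^2,$$
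where the last step uses $D^2\ge e^{-z^2/2}T^2$.

Finally, let $q=f_0-\sum_a\Delta_a\ge0$. By (2),
$$|Q-\min(q,R_0)|\le\min(|\mathsf{Reg}_T-f_0|,R_0)+W.$$
Thus $\operatorname{Var}(\mathsf{Reg}_T)=\operatorname{Var}Q\le Cz^6s^2D^2+2\mathbb EW^2$. The claimed bound follows from (2) and
$$s^2D^2=C_2\big((z^2+\ell)\ell^2T+\delta KT\big).\qquad∎$$

## 6 BEYOND THE THRESHOLD

Theorem 1 brings the variance down to $T\,\mathrm{polylog}(K)$. Theorem 3(ii) leaves room only for logarithmic improvements, even if the expected regret is allowed to be $T/8$. Its dependence on the regret budget is exact.

**Theorem 11.** *For every $K\ge2$ there is $C_K$ such that, whenever $r\ge C_K$ and $r\sqrt{KT}\le T/8$,*
$$\frac T{12\ln^2(32r)}\le V^*(r\sqrt{KT})\le\frac{C_KT}{\ln^2r}.$$

For example, with $K$ fixed, expected regret $T^{0.51}$ and expected regret $T^{0.99}$ both permit variance of order $T/\ln^2T$ and no less. The upper bound, proved in Appendix C, uses the index $\hat\mu_{t-1,a}+b(N_{t-1,a})$ with
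$$b(n)=\frac{e^{L(2-v(n))}}{\sqrt T\,v(n)^3},\qquad v(n)=(n/T)^{1/4},\tag{7}$$
where $L$ is of order $\ln r$. This bonus spreads the transition from equal allocation to exploitation over about $L$ geometric scales of the gap, as Lemma 4 suggests one should.

## 7 CONCLUSION

We have identified the minimax tradeoff between the mean and the variance of bandit regret. With regret budget $r\sqrt{KT}$, the least variance decays roughly as $KTe^{-r^2/2}$ until $r$ reaches $\sqrt{2\ln K}$, and only logarithmic gains remain afterwards. Boltzmann weights, which are a poor exploration rule by themselves, supply the stability that UCB lacks.

Our results are theoretical. We have not optimized constants, and the range of Theorem 1 is nonempty only for very large $K$. Three questions remain open. First, the exact logarithmic factor in $K$ at and above the threshold is undetermined, as is the frontier for $T<K^2$. Second, our algorithms use the horizon, and we do not know whether an anytime algorithm can match the constant $\sqrt2$. Third, BT-UCB tracks its distribution instead of sampling from it. A sampling rule on the frontier would retain the closed-form action probabilities that make Maillard sampling useful for off-policy evaluation.

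## Appendix

## A Proofs for Boltzmann-Tracking UCB

### A.1 Proof of Lemma 7

Drop the arm subscript. We use the maximal inequality $\mathbb P(\max_{k\le n}(-S_k)\ge x)\le e^{-x^2/(2n)}$. For $y\ge1$, divide any interval $[n_0,en_0]$ into $J=\lceil y^2\rceil$ pieces of ratio $e^{1/J}$. Applying the inequality to each piece gives
$$\mathbb P\big(\exists n\in[n_0,en_0]:-S_n\ge y\sqrt n\big)\le J\exp(-y^2e^{-1/J}/2)\le4y^2e^{-y^2/2}.\tag{8}$$

For $j\in\mathbb Z$, let $Z_j$ be the maximum of $-S_n/\sqrt n$ over integers $n\in[me^j,me^{j+1})\cap[1,5T]$, omitting empty blocks. On block $j$,
$$h(n)^2\ge h_j^2:=z^2+\kappa(e^j)-6\ge1.$$
By (8),
$$\mathbb E(Z_j-h_j)_+^2\le8e^{-h_j^2/2}\int_0^\infty x(h_j+x)^2e^{-h_jx}\,dx\le Ce^{-h_j^2/2}.$$
Now $e^{-\kappa(e^j)/2}=e^{\min(j,0)}(1+|j|)^{-2}$. Consequently,
$$\mathbb P(Y>0)\le\sum_j4h_j^2e^{-h_j^2/2}\le Cz^2e^{-z^2/2}\sum_j(1+\kappa(e^j))e^{-\kappa(e^j)/2}\le Cz^2e^{-z^2/2}$$
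and
$$\mathbb EY^2\le\sum_j\frac{\mathbb E(Z_j-h_j)_+^2}{me^j}\le Cs^2e^{-z^2/2}\sum_j(1+|j|)^{-2}\le Cs^2e^{-z^2/2}.\qquad∎$$

### A.2 Asymptotic Optimality

Fix the instance, $z$, a suboptimal arm $a$, and $0<x<\Delta_a/3$. If $Y_1\le x$, then arm $a$ can be pulled at count $n\ge1$ only when $U_a(n)\ge\mu_1-x$. Therefore
$$\mathbb EN_a\le1+T\,\mathbb P(Y_1>x)+\sum_{n=1}^T\mathbb P(U_a(n)\ge\mu_1-x).$$
By Lemma 7, the second term is at most $C_1K/x^2$.

Uniformly in $1\le n\le T$, we have $h(n)^2\le(2+o(1))\ln T$ and $\phi(n)=o(1)$. Thus, for large $T$, every $n$ with $2\ln T/(\Delta_a-3x)^2\le n\le T$ satisfies $\beta_a(n)/n\le\Delta_a-2x$. For these $n$, the summand is at most $\mathbb P(S_{a,n}\ge nx)\le e^{-nx^2/2}$. Hence
$$\limsup_{T\to\infty}\frac{\mathbb EN_a}{\ln T}\le\frac2{(\Delta_a-3x)^2}.$$
Let $x\downarrow0$. ∎

## B Proof of Theorem 6

We find two nearby gaps between which the best arm's expected count changes substantially, and apply Lemma 4. Let arm 1 be $\mathcal N(\Delta,1)$ and the others $\mathcal N(0,1)$. Put $\varepsilon=K^{-1/3}$, with $K$ sufficiently large.

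For a single arm and $g>0$, let $\tau(g)=\min\{n\ge1:S_n+z\sqrt n\le gn\}$. Property (3) holds for every index policy. Lemma 9(a) also applies, since its proof uses only integrability of the exit times and monotonicity of $\beta(n)=z\sqrt n$.

Let $E$ be the event that $S_n>-z\sqrt n/2$ for all $1\le n\le T$. By (8) and $z^2\ge16\ln\ln T$,
$$\mathbb P(E^c)\le(1+\ln T)z^2e^{-z^2/8}\le\tfrac12.$$
On $E$, we have $\tau(g)\ge\min(T,z^2/(4g^2))$. Also $\mathbb P(\tau(g)>n)\le e^{-ng^2/8}$ for $n\ge4z^2/g^2$. Thus
$$\mathbb E\tau(g)\ge\frac12\min\Big(T,\frac{z^2}{4g^2}\Big),\qquad\|\tau(g)\|_2\le1+\frac{Cz^2}{g^2}.\tag{9}$$
Moreover, $\mathbb E\tau(g)$ is continuous, by dominated convergence and the absence of atoms in $S_n$.

In this appendix, let $A(\theta)$ be the sum of the exit times at level $\theta>0$ of the $K-1$ zero-mean arms. By (9) and continuity, there are $\theta_1<\theta_2$ with
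$$\mathbb EA(\theta_1)=(1-\varepsilon)T,\qquad\mathbb EA(\theta_2)=(1-18\varepsilon)T.$$
Both values $\mathbb E\tau(\theta_i)$ lie in $[m/2,2m]$. Hence (9) gives
$$czs\le\theta_1<\theta_2\le Czs,\qquad\operatorname{Var}A(\theta_1)\le CKm^2=C\varepsilon^3T^2.$$
Lemma 9(a) implies
$$\theta_2-\theta_1\le C\Big(\varepsilon\theta_1+\frac{\theta_1+\sqrt{\ln T}}m\Big)\le C\varepsilon\theta_1,$$
because $1/m\le\varepsilon$ and $s\sqrt{\ln T}\le\sqrt{2\ln K/K}\le C\varepsilon$.

First take $\Delta''=\theta_2$. On the event $E$ for arm 1, its index stays above $\theta_2$ throughout the run, so $N_1\ge T-A(\theta_2)$. This event is independent of $A(\theta_2)$. Therefore $n(\Delta'')\ge9\varepsilon T$.

Next take
$$\Delta'=\theta_1-\frac{C'z}{\sqrt{\varepsilon T}}=\theta_1-C'\varepsilon zs.$$
By (9), for a large absolute $C'$, the exit time $\tau_1$ of arm 1 at level $\theta_1$ has mean at most $\varepsilon T$. By (3), $N_1\le\max(\tau_1,T-A(\theta_1))$. Thus
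$$n(\Delta')\le2\varepsilon T+\sqrt{\operatorname{Var}A(\theta_1)}\le4\varepsilon T.$$

For large $K$, we have $\Delta'\ge\theta_1/2$ and $\ln(\Delta''/\Delta')\le C\varepsilon$. The upper restriction on $z$ ensures $\Delta''\le1$. Lemma 4 gives $\sqrt{\varepsilon T}\le C\varepsilon\sqrt{\mathcal V}$, and hence $\mathcal V\ge cK^{1/3}T$. ∎

## C Proof of Theorem 11

The lower bound is Theorem 3(ii). In this appendix, constants may depend on $K$. The algorithm pulls each arm once and then uses the bonus (7), with $L\ge1$ chosen below.

**Noise and mean.** Define
$$Z=\max_a\max_{1\le n\le T}\frac{|S_{a,n}|}{\sqrt T\,v(n)^{3/2}}.$$
The maximal inequality on the blocks $(Te^{-j-1},Te^{-j}]$ gives, for $y\ge1$,
$$\mathbb P(Z>y)\le2K\sum_{j\ge0}\exp\big(-y^2e^{(j-3)/4}/2\big)\le Ce^{-y^2/5}.$$
In particular, each moment of $Z$ is bounded by a constant.

The index of arm 1 falls below $\mu_1$ by at most
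$$T^{-1/2}\sup_{0<v\le1}(Zv^{-5/2}-v^{-3})_+\le Z^6/\sqrt T.$$
Also $nb(n)\le e^{2L}\sqrt T$ for $n\le T$. The last-pull argument leading to (2) gives
$$\mathsf{Reg}_T\le K+Z^6\sqrt T+K(Z+e^{2L})\sqrt T\le C\sqrt T\,(e^{2L}+Z^6).\tag{10}$$
Thus $\mathcal R\le C'e^{2L}\sqrt T$ for some $C'\ge1$. Set $e^{2L}=r/C'$. For large $C_K$, the regret budget is met and $1\le\frac14\ln r\le L\le\sqrt T$.

**A deterministic center.** The function $b$ is a decreasing bijection of $(0,\infty)$. There are therefore unique $\theta^*$ and $\nu_a\in(0,T)$ with
$$\mu_a+b(\nu_a)=\theta^*,\qquad\sum_a\nu_a=T.$$
Let $\bar R=\sum_a\Delta_a\nu_a$. Since $\Delta_a\le b(\nu_a)$, we have $\bar R\le Ke^{2L}\sqrt T$. It suffices to prove
$$|\mathsf{Reg}_T-\bar R|\le C(1+Z^7)\sqrt T/L.\tag{11}$$
If $Z>e^L/8$, then (11) follows from (10), because $e^{2L}\le64Z^2$ and $L\le8Z$. Assume from now on that $Z\le e^L/8$.

Let $w(n)=Z/(\sqrt T\,v(n)^3)$. This bounds every estimation error $|S_{a,n}|/n$ with $n\le T$. On $(0,T]$, we have $w\le b/8$, and both $b-w$ and $b+w$ are positive and decreasing.

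Put $\theta=\max_j\{\mu_j+(b-w)(N_j)\}$. Comparing indices at the last pull of arm $a$ shows that
$$(b-w)(N_a)\le\theta-\mu_a\le(b+w)(N_a-1),$$
where the right side is $+\infty$ if $N_a=1$. By continuity, there are positive real numbers $x_a\in[N_a-1,N_a]$ with
$$|\theta-\mu_a-b(x_a)|\le w(x_a).\tag{12}$$
Writing $d_a=b(x_a)-b(\nu_a)$, we obtain $|d_a-(\theta-\theta^*)|\le w(x_a)$.

**Matching surpluses with deficits.** Since $T-K\le\sum_ax_a\le T$, all the surplus mass $(x_a-\nu_a)_+$ can be matched fractionally to deficit mass $(\nu_j-x_j)_+$, leaving at most $K$ deficit mass unmatched. The unmatched mass and the rounding from $N_a$ to $x_a$ together change the regret by at most $2K$.

For a matched pair $(a,j)$, the numbers $d_a$ and $d_j$ have opposite signs. Hence
$$|d_a|+|d_j|\le w(x_a)+w(x_j).$$
Charge the pair to a member $i$ with the smaller value of $x_i$. Then $|d_i|\le2w(x_i)$. By (12), both $\theta-\mu_a$ and $\theta-\mu_j$ lie in $[0,2b(x_i)]$, so $|\Delta_a-\Delta_j|\le2b(x_i)$. The total mass charged to $i$ is at most $|x_i-\nu_i|$. Therefore
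$$|\mathsf{Reg}_T-\bar R|\le2K+2\sum_{i:\,|d_i|\le2w(x_i)}b(x_i)\,|x_i-\nu_i|.\tag{13}$$

For an arm in this sum, let $\gamma=w(x_i)/b(x_i)\le1/8$, $v=v(x_i)$ and $v'=v(\nu_i)$. By (7),
$$3|\ln(v/v')|+L|v-v'|=\Big|\ln\frac{b(\nu_i)}{b(x_i)}\Big|\le3\gamma.$$
Thus $v'\le e^{1/8}v$ and $|v-v'|\le3\gamma/L$. It follows that
$$b(x_i)|x_i-\nu_i|=b(x_i)\,T\,|v^4-v'^4|\le\frac{CTv^3w(x_i)}L=\frac{CZ\sqrt T}L.$$
Substituting into (13) and using $L\le\sqrt T$ proves (11). Squaring and taking expectations gives $\mathcal V\le CT/L^2\le C_KT/\ln^2r$. ∎
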